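# The Frobenius norm cost of slow convergence in minimum residual iterations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

GMRES can converge arbitrarily slowly whatever the eigenvalues of the matrix are. We determine how large the Frobenius norm has to be for this to happen. Take any $n$ non-zero eigenvalues of modulus at most $R$ and any lower bounds in $(0,1]$ for the relative residual norms. The least squared departure from normality compatible with these data equals the value of an extremal problem for logarithmic potentials, up to an error $O(R^2\log^2 n)$. The worst-case iteration number over all matrices with given eigenvalues and departure from normality at most $\nu$ is found up to one step and a relative error $O(R^2\nu^{-2}\log n)$. All constants are absolute, and diagonalizability is not assumed.

KEY WORDS: GMRES; non-normal matrix; departure from normality; superlinear convergence; stagnation; logarithmic potential

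## 1. INTRODUCTION

Let the minimum residual method (GMRES [1], in exact arithmetic) be applied to a system

$$Mx=b$$

with a non-singular complex matrix of order $n\geqslant2$. Its residuals satisfy

$$\|r^k\|=\min_{P\in\pi_k}\|P(M)r^0\| \tag{1}$$

where $\pi_k$ consists of the polynomials of degree at most $k$ with $P(0)=1$, and $r^0\neq0$. We write $\lambda_1,\ldots,\lambda_n$ for the eigenvalues of $M$ and put

$$\chi(z)=\prod_{i=1}^n(z-\lambda_i),\qquad R=\max_i|\lambda_i|$$

Greenbaum, Pták and Strakoš [2] proved that every non-increasing convergence curve is compatible with every spectrum. Their construction puts no limit on the size of the matrix entries. A preconditioned matrix is subject to such a limit, since many preconditioners are designed to reduce $\gamma=\|I-M\|_{\rm F}^2$.

Kaporin [3] asked to what extent $\gamma$ governs the convergence. For a diagonalizable matrix with eigenvector condition number $\kappa$ and with $|\lambda_i|\geqslant\delta$, $0<\delta\leqslant1$, he proved

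$$\frac{\|r^k\|}{\|r^0\|}\leqslant\kappa\left(\frac{\rm e}{\delta}\right)^{\gamma}\left(\frac{6.924\gamma}{k}\right)^{k/2} \tag{2}$$

He also gave a special spectrum for which the resulting iteration number has the correct order. Other estimates avoid $\kappa$ by using singular values [4], growth characteristics of the resolvent [5], or the field of values and pseudospectra [6].

A sharp description of the effect of the eigenvalues is available mainly for normal matrices. For the conjugate gradient method, Beckermann and Kuijlaars [7] expressed superlinear convergence through the asymptotic eigenvalue distribution, and Beckermann and Helart [8] obtained related bounds for a single matrix. Chen *et al.* [9] recently found matching complexity bounds for normal matrices with spectrum in a polar rectangle. In their extension to non-normal matrices, $\kappa$ appears again.

Here we consider the question that lies between References [2] and [3]: *given all the eigenvalues and the Frobenius norm, how slow can the method be?* Once the eigenvalues are fixed, prescribing $\gamma$ is the same as prescribing Henrici's departure from normality $\nu(M)$ [10], where

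$$\nu^2(M)=\|M\|_{\rm F}^2-\sum_i|\lambda_i|^2=\gamma-\sum_i|1-\lambda_i|^2$$

We introduce a class of non-negative test functions $\varphi$, each having a logarithmic pole of some strength $\alpha\geqslant0$ at the origin. We show that the worst-case number of iterations for a residual reduction $\varepsilon\in(0,1]$, over the matrices with the given eigenvalues and $\nu(M)\leqslant\nu$, is

$$\inf_\varphi\frac{\nu^2+\sum_i\varphi(\lambda_i)+\alpha\log(1/\varepsilon)}{\varphi(\infty)}$$

up to one step and a relative error $O(R^2\nu^{-2}\log n)$. The formula is thus asymptotically exact, uniformly in the spectrum and the tolerance, whenever $\nu^2\gg R^2\log n$.

More generally, we find the least $\nu^2$ that allows the residual norms to stay on or above a prescribed curve. This quantity can be of order $nR^2$, and we determine it to within $O(R^2\log^2n)$. We are not aware of an earlier two-sided result of this kind for general spectra.

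Section 2 contains the residual norm bound. The main result, Theorem 2, and the iteration number formula are proved in Section 3. Section 4 relates the bound to preconditioning and extends the estimate of Reference [7] to bounded sequences of non-normal matrices with $\nu^2=o(n)$. Section 5 treats complete stagnation, where the extremal problem has a closed-form solution. Three auxiliary lemmas are proved in the Appendix. The letter $C$ denotes positive absolute constants, not necessarily the same at each occurrence.

## 2. CONVERGENCE OF THE RESIDUAL NORM FOR AN ARBITRARY MATRIX

Let $\omega$ be the area measure in the complex plane multiplied by $2/\pi$, so that a disc of radius $s$ has measure $2s^2$. We write $t^+=\max(t,0)$ and $\log^+t=(\log t)^+$. Integration in polar coordinates gives

$$\int_{|z|\leqslant s}\log|z-\zeta|\,{\rm d}\omega(z)=s^2(2\log s-1)+|\zeta|^2,\qquad|\zeta|\leqslant s \tag{3}$$

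$$\int\log^+\frac{s}{|z-\zeta|}\,{\rm d}\omega(z)=s^2 \tag{4}$$

Integrals with no indicated domain are over the plane. Standard facts of potential theory can be found in Reference [11].

### 2.1. An area inequality for the resolvent

**Lemma 1**
For every square matrix $M$ and all vectors $x,y$,

$$\int\log^+|y^{\rm H}(zI-M)^{-1}x|\,{\rm d}\omega(z)\leqslant\nu^2(M)+\|x\|^2\|y\|^2$$

*Proof*
Put $f(z)=y^{\rm H}(zI-M)^{-1}x$ and $M_\theta=M+\theta xy^{\rm H}$, where $|\theta|=1$. Then $\det(zI-M_\theta)=\chi(z)(1-\theta f(z))$. For $s\geqslant\|M\|+\|x\|\|y\|$, formula (3) and Schur's inequality give

$$\int_{|z|\leqslant s}\log|1-\theta f|\,{\rm d}\omega=\sum_i|\lambda_i(M_\theta)|^2-\sum_i|\lambda_i|^2\leqslant\|M_\theta\|_{\rm F}^2-\sum_i|\lambda_i|^2$$

Average over $\theta$. The mean of $\log|1-\theta f|$ is $\log^+|f|$, and the mean of $\|M_\theta\|_{\rm F}^2$ is $\|M\|_{\rm F}^2+\|x\|^2\|y\|^2$. Now let $s\to\infty$. □

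The averaging over $\theta$ is the device behind Cartan's identity in value distribution theory. That theory was applied to Krylov methods, with means over circles, in Reference [5].

### 2.2. The residual norm estimate

By a *test function* we mean a function

$$\varphi(\lambda)=c+\int\log\left|1-\frac z\lambda\right|a(z)\,{\rm d}\omega(z),\qquad\lambda\neq0 \tag{5}$$

where $c$ is real, $a$ is measurable with compact support, and

$$0\leqslant a\leqslant1,\qquad\varphi\geqslant0$$

We call $a$ the *density* and $\alpha=\int a\,{\rm d}\omega$ the *mass* of $\varphi$. Away from the origin, $\varphi$ is continuous and $\Delta\varphi=4a$. Near the origin, $\varphi(\lambda)=\alpha\log(1/|\lambda|)+O(1)$. Also $\varphi(\infty)=c\geqslant0$. A typical example is a multiple of a smoothed Green function with pole at the origin (see Section 4.2).

For $\varepsilon>0$, define

$$J_k(\varphi,\varepsilon)=(k+1)\varphi(\infty)-\sum_{i=1}^n\varphi(\lambda_i)-\alpha\log\frac1\varepsilon \tag{6}$$

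**Lemma 2**
Suppose that $r^k\neq0$, and let

$$G_k(z)=-\frac{(r^k)^{\rm H}(zI-M)^{-1}Mr^0}{\|r^k\|^2}$$

Then, for every test function and every $\varepsilon>0$,

$$J_k(\varphi,\varepsilon)\leqslant\int\log(\varepsilon|G_k|)\,a\,{\rm d}\omega$$

*Proof*
By (1), $r^k$ is orthogonal to $Mr^0,\ldots,M^kr^0$. Hence $G_k(z)=O(z^{-k-1})$ at infinity, and $G_k(0)=(r^k)^{\rm H}r^0/\|r^k\|^2=1$. Since $\chi G_k$ is a polynomial,

$$G_k(z)=\frac{\prod_{j=1}^d(1-z/\zeta_j)}{\prod_{i=1}^n(1-z/\lambda_i)},\qquad d\leqslant n-k-1$$

with non-zero $\zeta_j$. Using (5) and $\varphi\geqslant0$, we get

$$\int\log|G_k|\,a\,{\rm d}\omega=(n-d)\varphi(\infty)+\sum_j\varphi(\zeta_j)-\sum_i\varphi(\lambda_i)\geqslant(k+1)\varphi(\infty)-\sum_i\varphi(\lambda_i)$$

Add $\alpha\log\varepsilon$ to both sides. □

**Theorem 1**
For every non-singular $M$, every $k\geqslant0$ and every test function of mass $\alpha>0$,

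$$\|r^k\|\leqslant\sqrt{\frac{2{\rm e}}\alpha}\,\|Mr^0\|\exp\left(\frac{\nu^2(M)+\sum_i\varphi(\lambda_i)-(k+1)\varphi(\infty)}\alpha\right) \tag{7}$$

*Proof*
We may assume that $r^k\neq0$. Put $\tau=\sqrt{\alpha/2}$ and $\varepsilon=\tau\|r^k\|/\|Mr^0\|$. Then $\varepsilon G_k=y^{\rm H}(zI-M)^{-1}x$ with $\|x\|\|y\|=\tau$. Since $0\leqslant a\leqslant1$, Lemmas 1 and 2 give $J_k(\varphi,\varepsilon)\leqslant\nu^2(M)+\alpha/2$. This rearranges to (7). □

*Remark 1*
The proof uses the dual of problem (1) and involves no trial polynomial. The interpolation bounds in Reference [12] and in Lemma A2 of Reference [3] use the same duality, with rational functions that have no finite zeros. The eigenvalue terms in (7) have the same form as the Green function terms in Corollary 1.6 of Reference [8], which concerns positive definite matrices.

## 3. ON OPTIMALITY FOR EVERY SPECTRUM

### 3.1. The least departure from normality

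Fix non-zero numbers $\lambda_1,\ldots,\lambda_n$, a set $\mathscr K\subseteq\{0,\ldots,n-1\}$ with $m\geqslant1$ elements, and numbers $\varepsilon_k\in(0,1]$ for $k\in\mathscr K$. Let $\Gamma$ be the infimum of $\nu^2(M)$ over all matrices with these eigenvalues for which some $r^0$ gives

$$\|r^k\|\geqslant\varepsilon_k\|r^0\|,\qquad k\in\mathscr K \tag{8}$$

We compare $\Gamma$ with

$$\Gamma_*=\sup\sum_{k\in\mathscr K}J_k(\varphi_k,\varepsilon_k) \tag{9}$$

where the supremum is over families of test functions whose densities satisfy $\sum_ka_k\leqslant1$. Both the objective and the constraints in (9) are linear.

**Theorem 2**
For all such data,

$$\Gamma_*-(55+17\log m)R^2\leqslant\Gamma\leqslant\Gamma_*+CR^2\log^2n \tag{10}$$

If $m=1$, then $\log^2n$ can be replaced by $\log n$. In either case there is a pair $M,r^0$ satisfying (8) with $\nu^2(M)$ no greater than the stated upper bound.

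*Proof*
*The lower bound.* Let $M$ and $r^0$ satisfy (8), with $\|r^0\|=1$. Put

$$f_k(z)=\frac{(r^k)^{\rm H}(zI-M)^{-1}r^0}{\|r^k\|},\qquad f=\max_{k\in\mathscr K}|f_k|,\qquad\tau=\frac R{\sqrt m}$$

Apply Lemma 1 with $x=\tau r^0$ and $y=\sum_k\bar\theta_kr^k/\|r^k\|$, and average over independent $\theta_k$ distributed uniformly on the unit circle. The mean of $\|y\|^2$ is $m$. By subharmonicity in each $\theta_k$, $k\neq j$, the mean of $\log^+|\tau\sum_k\theta_kf_k|$ is at least $\log^+|\tau f_j|$, for every $j\in\mathscr K$. Therefore

$$\int\log^+(\tau f)\,{\rm d}\omega\leqslant\nu^2(M)+R^2$$

Since $\|r^k\|G_k=\|r^k\|-zf_k$ and $\varepsilon_k\leqslant\|r^k\|\leqslant1$, we also have

$$\varepsilon_k|G_k|\leqslant1+|z|f\leqslant\sqrt m\,(1+|z|/R)\max(1,\tau f)$$

In (9) it suffices to consider families for which all terms are non-negative, because any $\varphi_k$ can be replaced by zero. For such a family put $a=\sum_ka_k$. Lemmas 2 and A1 give

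$$\sum_kJ_k(\varphi_k,\varepsilon_k)\leqslant\nu^2(M)+R^2+\int\left(\frac{\log m}2+\log\left(1+\frac{|z|}R\right)\right)a\,{\rm d}\omega\leqslant\nu^2(M)+(55+17\log m)R^2$$

This proves the left inequality in (10).

*Construction of a matrix.* Set

$$S=12R\quad\text{if }m=1,\qquad S=60R\sqrt{\lceil\log n\rceil}\quad\text{if }m>1 \tag{11}$$

Let $D$ be the disc $|z|\leqslant S$, and let $\mu=\omega/(2S^2)$ be the uniform probability measure on $D$. Lemma A2 provides polynomials $N_k$, $k\in\mathscr K$, with $\deg N_k\leqslant n-k-1$ and $N_k(0)=\chi(0)$, such that $F=\max_k\varepsilon_k|N_k/\chi|$ satisfies

$$\int_D\log^+F\,{\rm d}\omega\leqslant\Gamma_*+CS^2\log n,\qquad F(z)\leqslant C\quad\text{for }|z|\geqslant3S/4 \tag{12}$$

The polynomial

$$q_k(z)=\varepsilon_k\frac{\chi(z)-N_k(z)}z$$

has degree $n-1$ and leading coefficient $\varepsilon_k$. If some $\varepsilon_k\geqslant1/2$, let $k_0$ be the largest such index and put $q=q_{k_0}/\varepsilon_{k_0}$. Otherwise put $q=\chi'/n$. In both cases $q$ is monic of degree $n-1$. Define

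$$W_0=4\left(S^{-2}|\chi|^2+|q|^2+\max_k|q_k|^2\right)$$

From $|q_k/\chi|\leqslant(1+F)/|z|$ and $|q|\leqslant|\chi'|/n+2\max_k|q_k|$ we obtain

$$\frac{S\sqrt{W_0}}{|\chi|}\leqslant Q\max(1,F),\qquad Q(z)=2+\frac{2S}n\sum_i\frac1{|z-\lambda_i|}+\frac{12S}{|z|} \tag{13}$$

Since $\int_DS|z-\zeta|^{-1}{\rm d}\mu(z)\leqslant2$ for every $\zeta$, Jensen's inequality gives $\int_D\log Q\,{\rm d}\mu\leqslant\log30$. On the annulus $3S/4\leqslant|z|\leqslant S$ we have $Q\leqslant21$.

Let $W=W_0+\eta$, where $\eta>0$ is so small that $W\leqslant2W_0$ on this annulus and $\int_D\log W\,{\rm d}\mu\leqslant\int_D\log W_0\,{\rm d}\mu+1$. Relations (12), (13) and (3) then yield

$$W(z)\leqslant CS^{-2}|\chi(z)|^2,\qquad3S/4\leqslant|z|\leqslant S \tag{14}$$

$$S^2\int_D\log W\,{\rm d}\mu\leqslant(n-1)S^2(2\log S-1)+\sum_i|\lambda_i|^2+\Gamma_*+CS^2\log n \tag{15}$$

Introduce the norm $\|p\|_W^2=\int_D|p|^2W^{-1}{\rm d}\mu$, and let $p_0,p_1,\ldots$ be its orthonormal polynomials. By the definition of $W$,

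$$\|q\|_W\leqslant\tfrac12,\qquad\|q_k\|_W\leqslant\tfrac12,\qquad\|\chi\|_W\leqslant\tfrac12S \tag{16}$$

Hence Lemma A3 applies, and together with (15) it gives

$$\sum_{j=0}^{n-2}\|zp_j\|_W^2\leqslant\sum_i|\lambda_i|^2+\Gamma_*+CS^2\log n \tag{17}$$

For a polynomial $p$ of degree less than $n$, let $\ell(p)$ be its coefficient of $z^{n-1}$. On the space of these polynomials define a Hilbert norm and an operator by

$$\|p\|_*^2=|\ell(p)|^2+\|p-\ell(p)q\|_W^2,\qquad Tp=zp-\ell(p)\chi$$

The basis $p_0,\ldots,p_{n-2},q$ is orthonormal in this norm, and $\ell(p)$ is the last coordinate of $p$. Let $M$ be the transpose of the matrix of $T$ in this basis, and let $r^0$ be the last unit vector. The operator $T$ is multiplication by $z$ modulo $\chi$, so $M$ has the prescribed eigenvalues.

*The Frobenius norm.* For $3S/4\leqslant s\leqslant S$ we have

$$\ell(p)=\frac1{2\pi{\rm i}}\oint_{|z|=s}\frac{p(z)}{\chi(z)}\,{\rm d}z$$

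By (14), $|\ell(p)|^2$ is at most $C$ times the mean of $|p|^2/W$ over this circle. Averaging over $s$ gives $|\ell(p)|\leqslant C\|p\|_W$. With (16), it follows that $\|p\|_*\leqslant C\|p\|_W$. Consequently,

$$\|Tp_{n-2}\|_*\leqslant C\|zp_{n-2}\|_W\leqslant CS,\qquad\|Tq\|_*\leqslant C\|zq-\chi\|_W\leqslant CS$$

For $j\leqslant n-3$ we have $\|Tp_j\|_*=\|zp_j\|_W$. Summing the squares and using (17), we find

$$\nu^2(M)\leqslant\Gamma_*+CS^2\log n$$

By (11), this is the required upper bound in both cases.

*The residual norms.* Let $k\in\mathscr K$ and $P\in\pi_k$. The polynomial $P(T)q_k$ is the remainder of $Pq_k$ modulo $\chi$. Therefore $\ell(P(T)q_k)$ is the coefficient of $1/z$ in the expansion at infinity of

$$\frac{Pq_k}\chi=\varepsilon_k\frac{P(z)}z-\varepsilon_k\frac{P(z)N_k(z)}{z\chi(z)}$$

The last term is $O(z^{-2})$, so this coefficient equals $\varepsilon_k$. If $\beta_k$ is the coordinate vector of $q_k$, we have shown that $\beta_k^{\rm T}P(M)r^0=\varepsilon_k$ for all $P\in\pi_k$. Hence

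$$\|r^k\|\geqslant\varepsilon_k/\|q_k\|_*$$

If $\varepsilon_k<1/2$, then (16) gives $\|q_k\|_*^2\leqslant1/4+(3/4)^2<1$, and (8) follows. If $\varepsilon_k\geqslant1/2$, then $k\leqslant k_0$. Since $\|q_{k_0}\|_*=\varepsilon_{k_0}$, we get $\|r^k\|\geqslant\|r^{k_0}\|\geqslant1$, and (8) follows again. □

*Remark 2*
If $\chi$ has real coefficients, the $N_k$ can be chosen real by Lemma A2. Then $W(\bar z)=W(z)$ and all the $p_j$ are real. The constructed $M$ and $r^0$ are therefore real, and Theorem 2 also holds within the class of real systems.

### 3.2. The worst-case iteration number

Fix the eigenvalues and $\varepsilon\in(0,1]$. For $t\geqslant0$, let $K(t)$ be the largest number of iterations needed to reach $\|r^k\|<\varepsilon\|r^0\|$, over all $r^0$ and all matrices with these eigenvalues and $\nu^2(M)\leqslant t$. Put

$$k_*(t)=\inf_\varphi\frac{t+\sum_i\varphi(\lambda_i)+\alpha\log(1/\varepsilon)}{\varphi(\infty)} \tag{18}$$

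where $\varphi$ runs over the test functions with $\varphi(\infty)>0$. Large constant test functions show that $k_*(t)\leqslant n$.

**Theorem 3**
There is an absolute constant $C_0$ such that

$$\lfloor k_*(t-C_0R^2\log n)\rfloor\leqslant K(t)\leqslant k_*(t+55R^2) \tag{19}$$

The right inequality holds for $t\geqslant0$ and the left one for $t\geqslant C_0R^2\log n$. For every $t>0$,

$$|K(t)-k_*(t)|\leqslant1+\frac{CR^2\log n}t\,k_*(t) \tag{20}$$

*Proof*
Take $\mathscr K=\{k\}$ and $\varepsilon_k=\varepsilon$. Test functions with $\varphi(\infty)=0$ have $J_k\leqslant0$. Thus, for $s\geqslant0$, the inequality $\Gamma_*\leqslant s$ is equivalent to $k+1\leqslant k_*(s)$.

For $k=K(t)-1$ we have $\Gamma\leqslant t$. Theorem 2 gives $\Gamma_*\leqslant t+55R^2$, which is the right inequality in (19).

Now let $k+1$ be the left-hand side of (19), which we may assume to be positive. Then $\Gamma_*\leqslant t-C_0R^2\log n$. If $C_0$ is the constant of Theorem 2 for $m=1$, that theorem provides a system with $\nu^2(M)\leqslant t$ and $\|r^k\|\geqslant\varepsilon\|r^0\|$. Hence $K(t)\geqslant k+1$.

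By (18), $k_*(t)/t$ is non-increasing. Therefore (19) implies

$$(1-C_0R^2t^{-1}\log n)k_*(t)-1\leqslant K(t)\leqslant(1+55R^2t^{-1})k_*(t)$$

where the left inequality is trivial for $t\leqslant C_0R^2\log n$. This proves (20). □

## 4. RELATION TO PRECONDITIONING AND TO EIGENVALUE DISTRIBUTIONS

### 4.1. Frobenius norm preconditionings

Sparse approximate inverse methods [13] minimize $\gamma$. Theorem 3, with $t=\gamma-\sum_i|1-\lambda_i|^2$, describes the best iteration guarantee that can be derived from $\gamma$ and the preconditioned spectrum, to the accuracy stated in (20).

Particular test functions give explicit estimates. For $0<h\leqslant1$, let $a$ be the indicator of the disc $|z-(1-h^2)|\leqslant h$. Then $\alpha=2h^2$, and we take $c=\alpha((1-h^2)/2-\log h)$. By (3), in this disc

$$\varphi(\lambda)=|\lambda-1|^2+\alpha\left({\rm Re}(\lambda-1)-\log|\lambda|\right)$$

This is non-negative, because $\log|\lambda|\leqslant{\rm Re}(\lambda-1)+|\lambda-1|^2/2$. Outside the disc, $\varphi$ is bounded above by the same expression and is non-negative by the minimum principle. For $0<\gamma\leqslant k+1$, the choice $h^2=\gamma/(k+1)$ in (7) gives

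$$\|r^k\|\leqslant\sqrt{\rm e}\,\|Mr^0\|\,\frac{\exp((\|M\|_{\rm F}^2-n)/2)}{|\det M|}\left(\frac\gamma{k+1}\right)^{k/2}$$

Thus the superlinear rate in (2) corresponds to the simplest densities, and it does not require diagonalizability. An estimate of this form can also be obtained by the method of Reference [4]. General densities are needed to take the positions of the individual eigenvalues into account.

### 4.2. Sequences with an asymptotic eigenvalue distribution

Let $E$ be a compact set of positive capacity with connected complement, and suppose that $0\notin E$. Let $\rho$ be the harmonic measure of the complement at the origin. The Green function with pole at the origin satisfies [11]

$$g_E(\lambda)=g_E(\infty)+\int\log|1-z/\lambda|\,{\rm d}\rho(z) \tag{21}$$

We use (21) as its definition on $E$ as well. Then $g_E\geqslant0$, and $g_E=0$ on $E$ apart from a polar set.

**Corollary 1**
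Let $M_n$ be non-singular matrices of order $n$ with $\sup_n\|M_n\|<\infty$ and $\nu^2(M_n)=o(n)$. Suppose that their normalized eigenvalue counting measures converge weakly to $\sigma$, and that

$$\liminf_{n\to\infty}\frac1n\log|\det M_n|\geqslant\int\log|\lambda|\,{\rm d}\sigma>-\infty$$

If $k/n\to t$, then for any initial residuals and every $E$ as above,

$$\limsup_{n\to\infty}\frac1n\log\frac{\|r^k\|}{\|r^0\|}\leqslant\int g_E\,{\rm d}\sigma-t\,g_E(\infty) \tag{22}$$

*Proof*
The function $\psi=g_E+\log|\lambda|$ is subharmonic in the plane. Its means $\psi_h$ over discs of radius $h$ are continuous and decrease to $\psi$ as $h\downarrow0$. By (21), $\varphi=2h^2(\psi_h-\log|\lambda|)$ is a test function. Its density is $a(z)=\rho\{\zeta:|\zeta-z|<h\}$, its mass is $2h^2$, and $\varphi(\infty)=2h^2g_E(\infty)$. For fixed $h$, Theorem 1 gives

$$\log\frac{\|r^k\|}{\|r^0\|}\leqslant\sum_i\psi_h(\lambda_i)-\log|\det M_n|-(k+1)g_E(\infty)+o(n)$$

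Divide by $n$, let $n\to\infty$, and then let $h\downarrow0$. □

*Remark 3*
Suppose that $\sigma$ is supported on $[0,\infty)$ and has a continuous potential, and let $0<t<1$. Let $\sigma_t\leqslant\sigma$ be the constrained equilibrium measure of mass $t$ used in Reference [7]. Its potential $U_t(z)=-\int\log|z-\lambda|\,{\rm d}\sigma_t(\lambda)$ equals a constant $c_t$ on $E(t)={\rm supp}(\sigma-\sigma_t)$.

If $0\notin E(t)$, take $E=E(t)$. Then $\int g_E\,{\rm d}\sigma=\int g_E\,{\rm d}\sigma_t$, and by (21) the right-hand side of (22) equals $U_t(0)-c_t$. This is the Beckermann–Kuijlaars exponent, which is written in Reference [7] as $-\int_0^tg_{E(s)}(\infty)\,{\rm d}s$. Under the hypotheses of Corollary 1 it therefore applies to GMRES, with no condition on the eigenvectors.

*Remark 4*
Let $M_n=H_n+Z_n$ be uniformly bounded, with $H_n$ Hermitian positive definite, $Z_n$ skew-Hermitian and $\|Z_n\|_{\rm F}^2=o(n)$. Then it suffices to check the hypotheses of Corollary 1 for $H_n$. Indeed, the Schur form gives

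$$\|Z_n\|_{\rm F}^2=\sum_i({\rm Im}\,\lambda_i)^2+\tfrac12\nu^2(M_n)$$

The Hoffman–Wielandt theorem, applied to $H_n$ and ${\rm diag}({\rm Re}\,\lambda_i)$ in the Schur basis, then gives $\sum_i|\lambda_i-\lambda_i(H_n)|^2\leqslant\|Z_n\|_{\rm F}^2$ for a suitable ordering. Finally, $|\det M_n|\geqslant\det H_n$, because $H_n^{-1/2}Z_nH_n^{-1/2}$ has imaginary eigenvalues.

## 5. EXAMPLE: COMPLETE STAGNATION

The method stagnates completely if $\|r^{n-1}\|=\|r^0\|$ (see Reference [14]). For $\mathscr K=\{n-1\}$ and $\varepsilon_{n-1}=1$, the constant $c$ cancels in (6), and

$$J_{n-1}(\varphi,1)=\int\log|\chi(0)/\chi|\,a\,{\rm d}\omega$$

The best density is the indicator of the set where $|\chi|<|\chi(0)|$. Theorem 2 now takes the following form.

**Corollary 2**
Let $\chi(0)\neq0$. The infimum of $\nu^2(M)$ over the matrices with characteristic polynomial $\chi$ that admit complete stagnation is

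$$\int\log^+\left|\frac{\chi(0)}{\chi(z)}\right|{\rm d}\omega(z)+O(R^2\log n) \tag{23}$$

We evaluate (23) for two spectra in the same interval $[\delta,1]$, $0<\delta<1$.

First take one eigenvalue $\delta$ and $n-1$ eigenvalues equal to $1$. The integral is at most $n$ by Lemma A1. Integrating over $|z-1|\leqslant1$ by means of (3) shows that it is at least $n-1-2\log(1/\delta)$. Complete stagnation therefore costs

$$\nu^2=n+O(\log(n/\delta))$$

Next take the $n$ Chebyshev nodes of $[\delta,1]$. Write $z=(1+\delta)/2+h(w+w^{-1})$, with $h=(1-\delta)/4$ and $|w|\geqslant1$. Then $\chi=h^n(w^n+w^{-n})$. The origin corresponds to $w=-w_0$, where $w_0=(1+\sqrt\delta)/(1-\sqrt\delta)$. Hence

$$\log|\chi(0)/\chi|=n\log(w_0/|w|)+\log(1+w_0^{-2n})-\log|1+w^{-2n}|$$

Both the left-hand side and the first term on the right are negative for $|z|>2$.

The function $\log(h|w|)$ is the integral of $\log|z-\lambda|$ against the arcsine measure of the interval, which has the same second moment as the nodes. By (3), $\log|1+w^{-2n}|$ therefore has integral zero over $|z|\leqslant2$. Since it is at most $\log2$, its $L^1$ norm there is $O(1)$.

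Similarly, $\log(h\max(|w|,w_0))$ corresponds to the equilibrium measure of the ellipse $|w|=w_0$. Comparing second moments by (3) gives

$$\int\log^+(w_0/|w|)\,{\rm d}\omega=h^2(w_0-w_0^{-1})^2=\delta$$

For this spectrum, complete stagnation costs only

$$\nu^2=n\delta+O(\log n)$$

## 6. CONCLUSION

For non-singular matrices, with no assumption of diagonalizability, we have obtained:

(a) a family of residual norm bounds whose exponent depends only on the eigenvalues and the Frobenius norm;

(b) the least squared departure from normality that permits convergence at least as slow as a given curve, for every spectrum, to within $O(R^2\log^2n)$;

(c) a formula for the worst-case iteration number that is asymptotically exact when $\nu^2\gg R^2\log n$.

When $\nu^2=O(R^2\log n)$, the upper bounds remain valid, but we have not shown them to be sharp. We have also not determined the cost of attaining a given curve with equality at every step.

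## APPENDIX A

We use the notation of Section 3.1 and put $Y(z)=n^{-1}\log|\chi(0)/\chi(z)|$. By (5), every test function satisfies

$$\int Ya\,{\rm d}\omega=\varphi(\infty)-\frac1n\sum_i\varphi(\lambda_i) \tag{A1}$$

**Lemma A1**
We have $\Gamma_*\leqslant(1+\max\mathscr K)R^2$. If all terms of a family admitted in (9) are non-negative, then $a=\sum_ka_k$ satisfies

$$\int a\,{\rm d}\omega\leqslant33R^2,\qquad\int\log(1+|z|/R)\,a\,{\rm d}\omega\leqslant54R^2$$

*Proof*
Since $\varphi_k\geqslant0$, $k+1\leqslant n$ and $\varepsilon_k\leqslant1$, formula (A1) gives

$$J_k(\varphi_k,\varepsilon_k)\leqslant(k+1)\int Ya_k\,{\rm d}\omega$$

By (4), $\int Y^+{\rm d}\omega\leqslant n^{-1}\sum_i|\lambda_i|^2\leqslant R^2$. The first assertion follows.

If all terms are non-negative, then $\int Ya\,{\rm d}\omega\geqslant0$, and so $\int_{|z|\geqslant4R}(-Y)a\,{\rm d}\omega\leqslant R^2$. In this region

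$$-Y\geqslant\log(|z|/R-1)\geqslant\max\left(1,\tfrac12\log(1+|z|/R)\right)$$

The disc $|z|<4R$ has measure $32R^2$. The two integrals are therefore at most $(32+1)R^2$ and $(32\log5+2)R^2$, respectively. □

The next proof uses two published results.

*The minimax theorem* [15]. Let $X$ and $X'$ be convex subsets of topological vector spaces, with $X$ compact. If $\Phi$ is affine and continuous in each variable, then $\max_X\inf_{X'}\Phi=\inf_{X'}\max_X\Phi$.

*Ohsawa's extension theorem* [16], in one variable. If $v$ is subharmonic in the plane, $v(0)=0$ and $S>0$, then there is an entire function $N$ with $N(0)=1$ and

$$\int\frac{|N|^2{\rm e}^{-2v}}{(1+|z|^2/S^2)^2}\,{\rm d}\omega\leqslant2S^2 \tag{A2}$$

The constant in (A2) is the optimal one, due to Guan and Zhou [17] (Section 3.9 of the arXiv version). Any absolute constant would serve our purpose.

**Lemma A2**
Let $S$ be given by (11). There are polynomials $N_k$, $k\in\mathscr K$, with $\deg N_k\leqslant n-k-1$ and $N_k(0)=\chi(0)$, such that $F=\max_k\varepsilon_k|N_k/\chi|$ satisfies

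$$\int_D\log^+F\,{\rm d}\omega\leqslant\Gamma_*+R^2+S^2\log(1+4m),\qquad F(z)\leqslant8{\rm e}^2\quad\text{for }|z|\geqslant3S/4$$

If $\chi$ is real, the $N_k$ can be chosen real.

*Proof*
*Step 1: duality.* Let $X$ be the set of families $(a_k)$ of non-negative functions supported in $D$ with $\sum_ka_k\leqslant1$. It is convex and weakly compact in $L^2(D)^m$. Let $X'\subset L^2(D)^m$ be the convex set of families $(v_k)$ of finite sums

$$v_k(z)=\sum_jt_{kj}\log|1-z/\zeta_{kj}|,\qquad\zeta_{kj}\neq0,\quad t_{kj}\geqslant0,\quad\sum_jt_{kj}\leqslant n-k-1$$

Put

$$u_k=\log\varepsilon_k+v_k+nY,\qquad U=\max_ku_k^+,\qquad\Phi=\sum_k\int_Du_ka_k\,{\rm d}\omega$$

For fixed $(v_k)$, the maximum of $\Phi$ over $X$ is $\int_DU\,{\rm d}\omega$.

For fixed $(a_k)$, let $\varphi_k$ be the test function with density $a_k$ and $\inf\varphi_k=0$. It exists because the integral in (5) is bounded below in $\lambda$. We have

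$$\int v_ka_k\,{\rm d}\omega=\sum_jt_{kj}(\varphi_k(\zeta_{kj})-\varphi_k(\infty))$$

and the infimum of this expression over $v_k$ is $-(n-k-1)\varphi_k(\infty)$. By (A1), the infimum of $\Phi$ over $X'$ is thus $\sum_kJ_k(\varphi_k,\varepsilon_k)$.

Let $\Gamma_D\leqslant\Gamma_*$ be the maximum of this sum over $X$. By the minimax theorem, we can fix $(v_k)$ so that

$$\int_DU\,{\rm d}\omega\leqslant\Gamma_D+R^2 \tag{A3}$$

At a maximizing family $(a_k)$ every term $J_k$ is non-negative, since otherwise $a_k$ could be replaced by zero. Lemma A1 therefore gives

$$\Gamma_D\leqslant\sum_k\int_Du_ka_k\,{\rm d}\omega\leqslant\int_D(U-1)^+{\rm d}\omega+33R^2$$

Comparing this with (A3), we get $\int_D\min(U,1)\,{\rm d}\omega\leqslant34R^2$. In particular,

$$\omega\{z\in D:U(z)>1\}\leqslant34R^2 \tag{A4}$$

*Step 2: localization.* We claim that

$$U(z)\leqslant2,\qquad|z|\geqslant S/2 \tag{A5}$$

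Each $u_k$ is subharmonic in $|z|>R$, and $u_k\leqslant-(k+1)\log|z|+O(1)$ at infinity. The mean value inequality on discs of radius $R$, together with (A3) and Lemma A1, gives

$$U(z)\leqslant\frac{\Gamma_*+R^2}{2R^2}\leqslant1+\max\mathscr K\leqslant n,\qquad|z|=2R$$

If $\mathscr K=\{k\}$, apply the maximum principle to $u_k+(k+1)\log|z|$, which is bounded above in $|z|\geqslant2R$. It gives $u_k\leqslant(k+1)(1-\log(|z|/(2R)))$ there. This is negative for $|z|\geqslant6R=S/2$, which proves (A5) for $m=1$.

For $m>1$ we use a Phragmén–Lindelöf argument for sets of small area. Put $V=(U-1)^+$ and $L(s)=\sup_{|z|\geqslant s}V(z)$. For $s\geqslant2R$, the maximum principle shows that $L(s)$ is the maximum of $V$ on $|z|=s$. In particular, $L(2R)\leqslant n$.

Let $l=\lceil\log n\rceil$ and $d=7R/\sqrt l$. Consider $2l$ consecutive annuli of width $2d$, starting at radius $2R$. They lie in the disc of radius $2R+28R\sqrt l\leqslant S/2$. By (A4), at least $l$ of them meet the set $\{V>0\}$ in measure at most $34R^2/l$. If such an annulus has inner radius $s$, the mean value inequality on discs of radius $d$ centred on its middle circle gives

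$$L(s+d)\leqslant\frac{34R^2/l}{2d^2}L(s)=\frac{34}{98}L(s)\leqslant{\rm e}^{-1}L(s)$$

Since $L$ is non-increasing, $L(S/2)\leqslant n{\rm e}^{-l}\leqslant1$. This proves (A5).

*Step 3: passage to polynomials.* Let $\widetilde N_k$ be the entire function given by (A2) for $v=v_k$. Since $v_k\leqslant(n-k-1)\log|z|+O(1)$ at infinity,

$$\int_{|z|>S}|\widetilde N_k|^2|z|^{-2(n-k)-2}\,{\rm d}\omega<\infty$$

Parseval's identity on circles shows that $\widetilde N_k$ is a polynomial of degree at most $n-k-1$. Put $N_k=\chi(0)\widetilde N_k$ and $h_k=|\widetilde N_k|{\rm e}^{-v_k}$. Then

$$\varepsilon_k|N_k/\chi|={\rm e}^{u_k}h_k\quad\text{almost everywhere},\qquad\int_Dh_k^2\,{\rm d}\mu\leqslant4$$

Hence $\log^+F\leqslant U+\frac12\log(1+\sum_kh_k^2)$. The first assertion follows from (A3) and Jensen's inequality.

A disc of radius $S/4$ centred on $|z|=3S/4$ has $\mu$-measure $1/16$ and lies in the region of (A5). The mean value inequality therefore gives $\varepsilon_k^2|N_k/\chi|^2\leqslant64{\rm e}^4$ on that circle. The maximum principle extends this bound to its exterior.

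Finally, let $\chi$ be real. Before Step 3, replace $v_k(z)$ by $(v_k(z)+v_k(\bar z))/2$. By convexity, this preserves (A3) and (A5). Then replace $\widetilde N_k(z)$ by $(\widetilde N_k(z)+\overline{\widetilde N_k(\bar z)})/2$, which preserves (A2). □

**Lemma A3**
Let $W$ be positive and continuous on $D$, and let $p_0,p_1,\ldots$ be the orthonormal polynomials for the norm $\|p\|_W^2=\int_D|p|^2W^{-1}{\rm d}\mu$. If some monic polynomial of degree $n-1$ has norm at most $1$, then

$$\sum_{j=0}^{n-2}\|zp_j\|_W^2\leqslant S^2\left(\int_D\log W\,{\rm d}\mu+\log n-(n-1)(2\log S-1)\right)$$

*Proof*
Let $\kappa_j>0$ be the leading coefficient of $p_j$. The hypothesis implies $\kappa_{n-1}\geqslant1$. Fix $\zeta\in D$, and let $B$ be the $n\times(n-1)$ matrix of the map $p\mapsto(z-\zeta)p$ in the bases $p_0,\ldots,p_{n-2}$ and $p_0,\ldots,p_{n-1}$.

The matrix $B$ has full column rank, and $(p_0(\zeta),\ldots,p_{n-1}(\zeta))B=0$. Its maximal minors are therefore proportional, up to signs, to the numbers $p_j(\zeta)$. Deleting the first row leaves a triangular matrix with determinant $\prod_{j=0}^{n-2}\kappa_j/\kappa_{j+1}=p_0/\kappa_{n-1}$. By the Cauchy–Binet formula,

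$$\det(B^{\rm H}B)=\kappa_{n-1}^{-2}\sum_{j=0}^{n-1}|p_j(\zeta)|^2\leqslant\sum_{j=0}^{n-1}|p_j(\zeta)|^2$$

We bound this determinant from below by Berezin's convexity argument. Let $e_0,\ldots,e_{n-2}$ be orthonormal polynomials representing eigenvectors of $B^{\rm H}B$. The eigenvalues are $\int_D|z-\zeta|^2|e_j|^2W^{-1}{\rm d}\mu$, and $\sum_j|e_j|^2=\sum_{j\leqslant n-2}|p_j|^2$. Jensen's inequality for the probability measures $|e_j|^2W^{-1}{\rm d}\mu$ gives

$$\int_D\log|z-\zeta|^2\sum_{j=0}^{n-2}\frac{|p_j(z)|^2}{W(z)}\,{\rm d}\mu(z)\leqslant\log\det(B^{\rm H}B)\leqslant\log W(\zeta)+\log\sum_{j=0}^{n-1}\frac{|p_j(\zeta)|^2}{W(\zeta)}$$

Integrate with respect to ${\rm d}\mu(\zeta)$. By (3), the left-hand side becomes

$$(n-1)(2\log S-1)+S^{-2}\sum_{j=0}^{n-2}\|zp_j\|_W^2$$

By Jensen's inequality, the integral of the last term on the right is at most $\log n$. □

## REFERENCES

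1. Saad Y, Schultz MH. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 1986; **7**:856–869.
2. Greenbaum A, Pták V, Strakoš Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**:465–469.
3. Kaporin I. Superlinear convergence in minimum residual iterations. *Numerical Linear Algebra with Applications* 2005; **12**:453–470.
4. Moret I. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis* 1997; **34**:513–516.
5. Hyvönen S, Nevanlinna O. Robust bounds for Krylov methods. *BIT* 2000; **40**:267–290.
6. Embree M. How descriptive are GMRES convergence bounds? arXiv:2209.01231, 2022.
7. Beckermann B, Kuijlaars ABJ. Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis* 2001; **39**:300–329.
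8. Beckermann B, Helart T. On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871, 2017.
9. Chen C, Epperly ENW, Mahoney MW, Meyer RA, Urschel J. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
10. Henrici P. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numerische Mathematik* 1962; **4**:24–40.
11. Saff EB, Totik V. *Logarithmic Potentials with External Fields*. Springer: Berlin, 1997.
12. Liesen J, Tichý P. The worst-case GMRES for normal matrices. *BIT* 2004; **44**:79–98.
13. Grote MJ, Huckle T. Parallel preconditioning with sparse approximate inverses. *SIAM Journal on Scientific Computing* 1997; **18**:838–853.
14. Zavorin I, O'Leary DP, Elman H. Complete stagnation of GMRES. *Linear Algebra and its Applications* 2003; **367**:165–183.
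15. Sion M. On general minimax theorems. *Pacific Journal of Mathematics* 1958; **8**:171–176.
16. Ohsawa T. On the extension of $L^2$ holomorphic functions II. *Publications of the Research Institute for Mathematical Sciences* 1988; **24**:265–275.
17. Guan Q, Zhou X. A solution of an $L^2$ extension problem with an optimal estimate and applications. *Annals of Mathematics* 2015; **181**:1139–1208. arXiv:1310.7169.
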